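# The Approximation Threshold of KL-Relaxed Bi-causal Optimal Transport between Finite Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bi-causal optimal transport (OT) between two explicitly given finite Markov chains is solvable in polynomial time. Cao, Hoekstra, Xu, Xu and Zhang recently replaced its constraints by Kullback–Leibler (KL) penalties of weight $\beta$ and analyzed policy gradient for the resulting objective under a Polyak–Łojasiewicz (PL) condition. We determine how well any efficient method can minimize this objective. Consider horizon $N$, costs in $[0,1]$, and at most $m$ states per period. Put $\kappa=m$ for the relaxation as formulated, and $\kappa=1$ when each marginal kernel sees only its own chain, as in their implementation. An optimal coupling of the unrelaxed problem is within $(1+O(1/N))\,\kappa N^3/(12\beta)$ of the relaxed minimum. For each fixed $N\ge2$ and sufficiently large $\beta/\kappa$, we prove a matching lower bound, with the same leading constant, for all randomized polynomial-time algorithms, unless $\mathrm{NP}=\mathrm{RP}$. For each fixed $\beta>0$, the relaxed value is NP-hard to approximate within any constant factor when $N\ge2$, and strongly NP-hard to compute when $N=1$. Finally, on a two-state example with $\beta\ge4$, smoothness and the PL condition cannot both hold for any continuous Euclidean parameterization that covers all positive policies.

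## 1 Introduction

Bi-causal OT compares two stochastic processes through couplings that can be built one period at a time, without either process looking ahead. For finite Markov chains, backward induction reduces it to polynomially many transportation problems (Backhoff-Veraguas et al. 2017).

Cao et al. (2026) avoid these inner problems by allowing arbitrary joint kernels and charging a KL penalty for incorrect marginals. Their penalty is averaged over the *independent* coupling of the two prescribed laws, so it can be estimated from data alone. They minimize the penalized objective by policy gradient and prove convergence to its global minimum, assuming smoothness and a PL inequality. This raises the question of how far such a guarantee can be extended by better parameterizations or better algorithms.

**Our work and contributions.** We answer this question for finite Markov marginals and costs in $[0,1]$. We treat both the relaxation as formulated and its *separable* version, which has the conditioning structure of the authors' implementation.

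*A sharp approximation threshold.* One way to approximate the relaxed minimum is to ignore the relaxation and return an optimal bi-causal coupling. This loses at most $\frac{\kappa}{4\beta}\sum_{j=1}^{N+1}j^2$ (Theorem 1). Our main result shows that, for $N\ge2$ and large $\beta/\kappa$, it is NP-hard to decide whether the loss is nearly zero or at least nearly $\frac{\kappa}{4\beta}\sum_{j=1}^{N-1}j^2$ (Theorem 2). Up to a factor $1+O(1/N)$, ignoring the relaxation is therefore the best efficient algorithm for it in the worst case, unless $\mathrm{NP}=\mathrm{RP}$ (Corollary 1).

*Hardness at every penalty.* For fixed $\beta>0$ and $N\ge2$, approximating the relaxed value within any constant factor is NP-hard (Theorem 3). At $N=1$, where history-dependent kernels add nothing, the problem is already strongly NP-hard (Theorem 4).

*An unconditional obstruction.* For two-state chains and $\beta\ge4$, we exhibit a disconnected sublevel set. It rules out the smoothness and PL assumptions for every continuous Euclidean parameterization that reaches both sides. The same example disproves the second part of the relaxed dynamic programming principle of Cao et al. (Theorem 5).

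**Related literature.** Entropic regularization of bi-causal OT keeps the marginal constraints and preserves convexity (Pichler and Weinhardt 2022, Eckstein and Pammer 2024). Calo et al. (2026) optimize a bi-causal distance over one marginal and note that this problem is generally nonconvex. Ben Daniel (2026) proves PSPACE-hardness of a causal distance between succinctly described processes. He also uses a device that appears below, in which two processes hold additive shares of a prover's message. Our inputs are explicit tables, for which the unrelaxed problem is easy.

The closest hardness results concern perturbed Markov chains. Kiefer and Tang (2021) and Spork et al. (2024) show that it is NP-complete to decide whether a small perturbation produces a small bisimulation quotient or makes two chains bisimilar. These are exact decision problems. We know of no earlier hardness result or approximation threshold for the KL relaxation.

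Several tools are borrowed. Theorem 1 combines the performance-difference argument of Kakade and Langford (2002) with the proof of the adapted Pinsker inequality of Beiglböck and Zona (2025). Its separable case is essentially a time-weighted form of their inequality. That separate observations make optimization hard goes back to Tsitsiklis and Athans (1985). Theorem 4 detects a deterministic coupling, as Kovačević et al. (2015) do for minimum-entropy coupling. Connectedness results for PL functions appear in Thoma et al. (2026) and Boumal et al. (2026). In contrast with Theorem 5, ordinary Markov decision processes have connected superlevel sets (Zeng et al. 2023).

**Paper organization.** Section 2 defines the two relaxations and bounds their bias. Section 3 gives the matching lower bound. Section 4 treats horizon one, and Section 5 discusses the scope of the results. The proofs are in the appendices.

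## 2 Relaxed bi-causal transport of finite Markov sequences

### 2.1 Set-up and notation

**Marginals and costs.** Write $[N]=\{1,\dots,N\}$ and $[N]_0=\{0,\dots,N\}$. For $n\in[N]_0$, let $S_n,S_n'$ be finite sets, and let $m$ be the largest of their cardinalities. The laws $\mu,\mu'$ are Markov, with transition kernels $T_n,T_n'$ and strictly positive one-time marginals $\mu_n,\mu_n'$. We add a single dummy state at time $-1$, so that $T_0=\mu_0$ and $T_0'=\mu_0'$. The costs are functions $c_n:S_n\times S_n'\to[0,1]$. In complexity statements, all data, including $\beta$, are rational and listed explicitly.

We write $q[f]=\sum_xq(x)f(x)$, $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$ and $\mathrm{KL}(p,q)=p[\log(p/q)]$. Also put
$$\rho_n=\mu_n\otimes\mu_n',\qquad H_n=N-n+1,\qquad \sigma_n=\sum_{j=1}^nj^2 .$$

**Policies.** A *policy* $Q=(Q_0,\dots,Q_N)$ is a sequence of transition kernels for the pair $Z_n=(Y_n,Y_n')$. Its cost is $C(Q)=\mathbb E\sum_{n=0}^Nc_n(Z_n)$. The two marginals of $Q_n(\cdot\,|\,z)$ are denoted $Q_n^{(1)}(\cdot\,|\,z)$ and $Q_n^{(2)}(\cdot\,|\,z)$.

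A policy is *bi-causal* if these marginals equal $T_n(\cdot\,|\,y)$ and $T_n'(\cdot\,|\,y')$ at every $z=(y,y')$. The bi-causal OT value $W_{\rm bc}$ is the least cost of such a policy. Backward induction finds it, together with an optimizer, in polynomial time.

### 2.2 Relaxed formulation and its bias

For $z=(y,y')$, define
$$k_n(z)=\mathrm{KL}\big(T_n(\cdot\,|\,y),Q_n^{(1)}(\cdot\,|\,z)\big)+\mathrm{KL}\big(T_n'(\cdot\,|\,y'),Q_n^{(2)}(\cdot\,|\,z)\big),\qquad K_n=\rho_{n-1}[k_n].$$
The objective of Cao et al. (2026, equation (17)) is
$$F_\beta(Q)=C(Q)+\beta\sum_{n=0}^NK_n .$$
We minimize it over two classes.

* The *full* class $\Pi_{\rm rel}$ contains all policies. For this class, $\kappa=m$.
* The *separable* class $\Pi_{\rm sep}$ requires $Q_n^{(1)}(\cdot\,|\,y,y')$ to depend only on $y$, and $Q_n^{(2)}(\cdot\,|\,y,y')$ only on $y'$. The coupling of these marginals may depend on both. For this class, $\kappa=1$.

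The normalizing flows in Appendix E of Cao et al. are separable in this sense. We write $W_\beta$ for the minimum over the class under discussion. Unless a class is named, each statement applies to both. For $\Pi_{\rm sep}$, the chain rule for KL gives
$$W_\beta=\min_{\nu,\nu'\text{ Markov}}\big\{W_{\rm bc}(\nu,\nu')+\beta\,\mathrm{KL}(\mu,\nu)+\beta\,\mathrm{KL}(\mu',\nu')\big\}.\tag{1}$$

**Theorem 1 (Bias bound).** *For every instance and every $\beta>0$,*
$$0\le W_{\rm bc}-W_\beta\le\frac{\kappa\,\sigma_{N+1}}{4\beta}.$$

## 3 Hardness of the relaxed problem

### 3.1 The approximation threshold

Put $\Delta=\kappa\,\sigma_{N-1}/(4\beta)$.

**Theorem 2 (Approximation resistance).** *For each $\eta\in(0,1)$ there is a constant $b_\eta$ with the following property. For each fixed $N\ge2$, a 3-CNF formula can be mapped in polynomial time to an instance with horizon $N$, with $\mu=\mu'$, and with costs in $\{0,1\}$, such that for both classes and all $\beta\ge b_\eta\kappa N^3$:*

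1. *if the formula is satisfiable, then $W_{\rm bc}-W_\beta\ge(1-\eta)\Delta$;*
2. *if it is unsatisfiable, then $W_{\rm bc}-W_\beta\le\eta\Delta$.*

Since $\sigma_{N\pm1}=(1+O(1/N))N^3/3$, part 1 shows unconditionally that the leading constant in Theorem 1 is sharp. In particular, letting each marginal kernel see the other chain multiplies the worst-case bias by the number of states. The two parts together give the computational threshold.

**Corollary 1 (Threshold).** *Fix $N\ge2$ and $c\in(0,1)$.*

1. *(Values.) $W_\beta$ can be approximated within $\kappa\sigma_{N+1}/(8\beta)$ in polynomial time. Approximating it within $c\,\kappa\sigma_{N-1}/(8\beta)$ is NP-hard.*
2. *(Policies.) A policy with $F_\beta(Q)-W_\beta\le\kappa\sigma_{N+1}/(4\beta)$ can be found in polynomial time. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm returns, on every instance, the table of a policy in the class with $\mathbb E[F_\beta(Q)]-W_\beta\le c\,\kappa\sigma_{N-1}/(4\beta)$.*

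*Both lower bounds hold when $\beta/\kappa$ is fixed at any sufficiently large value, depending on $N$ and $c$.*

The convergence guarantee of Cao et al. (2026, Theorem 3) therefore cannot become a polynomial-time guarantee for $W_\beta$ on general finite instances, under any parameterization, unless $\mathrm{NP}=\mathrm{RP}$. For relative error, the penalty need not be large.

**Theorem 3 (No constant factor).** *For each fixed $\beta>0$ and $N\ge2$, it is NP-hard to approximate $W_\beta$ within any constant factor, even when $\mu=\mu'$.*

### 3.2 Construction of the hard instances

**Label Cover.** An instance consists of a simple biregular bipartite graph on $\mathcal W\cup\mathcal U$, with left degree $D$ and right degree $D'$, and a map $\psi_{wu}:[L']\to\mathbb Z_L$ for each edge. We write $\mathcal N(w)$ for the neighbors of $w\in\mathcal W$. Labelings $\ell:\mathcal W\to[L']$ and $a:\mathcal U\to\mathbb Z_L$ satisfy the edge $wu$ if $\psi_{wu}(\ell(w))=a(u)$. The largest satisfiable fraction of edges is denoted $\mathrm{val}$.

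We use the following standard consequence of the PCP and parallel repetition theorems (Arora et al. 1998, Raz 1998; for regularity, Feige 1998).

> For every $\gamma>0$ there are constants $D,D',L,L'$ and a polynomial-time reduction from 3-SAT to such instances, under which satisfiable formulas give $\mathrm{val}=1$ and unsatisfiable formulas give $\mathrm{val}\le\gamma$.

Fix $\gamma$ and an integer $M\ge\max\{2,\,1/\gamma,\,L^DD'/D\}$. Write $\sigma=\sigma_{N-1}=\sum_{n=2}^NH_n^2$. Choose a rational $\varepsilon>0$ such that
$$\xi:=(M+1)\varepsilon\sigma\le\tfrac12,$$
and set $\varepsilon_n=\varepsilon H_n$. Then $(M+1)\sum_{n=2}^N\varepsilon_n\le\xi$.

**Symbols.** Let $\Sigma=\mathbb Z_{2M}\times\{\pm1\}^{\mathbb Z_L}$, with uniform law $\omega$. For $s=(h,x)$ with $0\le h<2M$, and for $a\in\mathbb Z_L$, define
$$g(s)=\min\{h,2M-h\}-\tfrac M2,\qquad \tau_as=(h+x_a,\,x),\qquad \chi_a=g\circ\tau_a-g,\qquad \chi_a'=\chi_a\circ\tau_a^{-1}.$$
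Each $\tau_a$ is a bijection, $\omega[g]=0$, and $|g|\le M/2$. Both $\chi_a$ and $\chi_a'$ equal $x_a$ for $0<h<M$ and $-x_a$ for $M<h<2M$. Moreover, $(\chi_a,\chi_a')=(1,-1)$ at $h=0$ and $(-1,1)$ at $h=M$. These functions therefore take values $\pm1$, have mean zero under $\omega$, and satisfy
$$\omega[\chi_a\chi_b]=\omega[\chi_a'\chi_b']=1/M\qquad(a\ne b).\tag{2}$$
For $2\le n\le N$, define the probability law $P_n=(1+2\varepsilon_ng)\,\omega$. Then
$$P_n(\tau_as)-P_n(s)=2\varepsilon_n\chi_a(s)\,\omega(s).\tag{3}$$

**The chain.** The common law $\mu=\mu'$ is defined as follows.

* At time $0$, the state is a uniform pair $(w,R)$ with $w\in\mathcal W$ and $R\in\mathbb Z_L^{\mathcal N(w)}$.
* At time $1$, the chain picks a uniform $u\in\mathcal N(w)$ and moves to $(u,R_u,s_2,\dots,s_N)$. The *slots* $s_j$ are drawn independently from $\omega$.
* At time $n\ge2$, slot $s_n$ is overwritten by a fresh sample from $P_n$. Nothing else changes.

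For $n\ge1$ we have $S_n=\mathcal U\times\mathbb Z_L\times\Sigma^{N-1}$. By the choice of $M$, $|S_0|\le|S_1|=m$. By biregularity, $\mu_n(y)=m^{-1}\prod_{j=2}^n(1+2\varepsilon_jg(s_j))$ for $n\ge1$. Hence
$$\mu_n(y)\ge\frac1{2m}\quad(n\ge0),\qquad\qquad \mu_n(y)\le\frac1{(1-\xi)m}\quad(n\ge1).\tag{4}$$

**The costs.** At time $0$, a pair $((w,R),(w',R'))$ is *good* if $w=w'$ and some $\ell\in[L']$ satisfies $R_u'-R_u=\psi_{wu}(\ell)$ for all $u\in\mathcal N(w)$.

At times $n\ge1$, a pair $z=((u,r,\mathbf s),(u',r',\mathbf s'))$ has *label* $a(z)=r'-r$. It is *good* if $u=u'$ and $s_j'=\tau_{a(z)}s_j$ for all $j$. All other pairs are *bad*. We set $c_n=0$ on good pairs and $c_n=1$ on bad pairs.

For fixed $N,\gamma,\varepsilon$, this instance can be written down in polynomial time. Its values are described by
$$\varphi(t)=\sum_{n=2}^N\Big(1-\prod_{j=2}^n(1-tH_j)\Big).$$
This is the expected cost of a pair that is good at times $0$ and $1$, turns bad at step $j\ge2$ with conditional probability $tH_j$, and then stays bad. Differentiating gives
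$$\varphi(0)=0,\qquad (1-\xi)\sigma\le\varphi'(t)\le\sigma\quad(0\le t\le\varepsilon).\tag{5}$$

**Lemma 1 (Values of the constructed instance).** *The following hold for both classes.*

1. $W_{\rm bc}=\varphi(\varepsilon)$.
2. *If $\mathrm{val}=1$, then $W_\beta\le\varphi(\varepsilon-\delta)+\dfrac{\beta\sigma\delta^2}{\kappa(1-\xi)^2}$ for all $\beta>0$ and $\delta\in[0,\varepsilon]$.*
3. *If $\mathrm{val}\le\gamma$ and $\beta\ge20\kappa N^2$, then $W_\beta\ge\varphi(\varepsilon)-25\gamma\kappa\sigma/\beta$.*

**Remark 1 (Proof sketch).** The initial coupling chooses a label for $w$ before the neighbor $u$ is revealed. Afterwards both chains forget $w$, and the projected label survives only in the difference $r'-r$. All choices have the same bi-causal cost, but the relaxation distinguishes between them.

Under label $a$, the cost falls if the symbol laws are tilted along $\chi_a$ and $-\chi_a'$. A separable policy must choose its tilt without seeing $a$, and the possible directions are nearly orthogonal by (2). A full policy sees $a$, but pays for a tilt at each pair regardless of how often it visits that pair. In both cases, a substantial gain requires that one chain's state predict the label. Such a predictor yields a good labeling of $\mathcal U$.

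The main technical issue is that a relaxed policy may also make forbidden transitions or concentrate mass on a few pairs. We control both by discarding transition mass that exceeds $1+1/N$ times its prescribed value.

## 4 Horizon one

### 4.1 Strong NP-hardness

At $N=0$ the relaxed problem is convex. One transition makes it hard.

**Theorem 4.** *Fix $\beta>0$ and let $N=1$. Unless $\mathrm P=\mathrm{NP}$, no algorithm approximates $W_\beta$ within additive error $\epsilon$ in time polynomial in the input size and $1/\epsilon$.*

At $N=1$ every path law is Markov. The theorem therefore also covers history-dependent policies, and problem (1) without the Markov restriction.

### 4.2 A two-state example

Let $N=1$. Let $Y_0,Y_1$ be independent fair coins, and let $Y_0'=Y_1'$ be a fair coin. Set $c_0=0$ and $c_1(y,y')=\mathbf 1\{y\ne y'\}$. Put $F^\circ=\frac12$ for $\Pi_{\rm sep}$ and $F^\circ=\frac12-\frac1{8\beta}$ for $\Pi_{\rm rel}$.

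**Theorem 5.** *For this example and every $\beta\ge4$, the following hold.*

1. *The set $\{F_\beta<F^\circ\}$ is the union of two nonempty parts, on which $Q_0(Y_0=Y_0')>\frac12$ and $Q_0(Y_0=Y_0')<\frac12$, respectively.*
2. *Let $\theta\mapsto Q^\theta$ be a continuous map from $\mathbb R^p$ into the class whose range meets both parts. This holds, for example, if the range contains every strictly positive policy of the class. Then $\mathcal J(\theta)=F_\beta(Q^\theta)$ cannot both have a Lipschitz gradient and satisfy a PL inequality $\|\nabla\mathcal J\|^2\ge2\ell_0(\mathcal J-\inf\mathcal J)$ with $\ell_0>0$.*
3. *For $\Pi_{\rm rel}$, let $\widetilde V_0(z)=\inf_{Q_1}\{Q_1(\cdot\,|\,z)[c_1]+\beta K_1\}$. Then*
$$\inf_{Q_0}\big\{Q_0[\widetilde V_0]+\beta K_0\big\}\le\frac12-\frac1{3\beta}<\frac12-\frac1{4\beta}\le W_\beta .$$

Part 2 shows that Assumption 4 of Cao et al. fails for these parameterizations. Part 3 contradicts their Lemma 3(2), which asserts that the two outer quantities are equal. The kernel that attains $\widetilde V_0(z)$ pays to deviate at $z$ only, whereas a single policy must pay for its deviations at all pairs. This is why backward induction does not solve the relaxation.

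## 5 Discussion

The hardness comes from averaging the penalty under a fixed law, which is also what makes it easy to estimate from data. Suppose instead that $k_n$ is averaged under the policy's own law of $Z_{n-1}$, and that all policies are allowed. The penalty is then an ordinary running cost, and each Bellman step is a convex program. Exchanging the roles of $Q$ and $\widetilde Q$ in Appendix A bounds the bias of this variant by $\sigma_{N+1}/(4\beta)$. It does, however, require access to $T_n$ and $T_n'$ at states generated by the policy.

Our lower bounds are worst-case statements about the relaxed objective, for finite marginals and tabulated costs. They do not show that policy gradient is a poor way to approximate $W_{\rm bc}$, and they say nothing about particular Gaussian benchmarks. They do show that a general polynomial-time analysis must allow an error as large as the worst-case bias, unless $\mathrm{NP}=\mathrm{RP}$. The exact threshold at a fixed horizon, between $\sigma_{N-1}$ and $\sigma_{N+1}$, remains open, as does the threshold for history-dependent policies.

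## References

Arora S, Lund C, Motwani R, Sudan M, Szegedy M (1998) Proof verification and the hardness of approximation problems. *J. ACM* 45(3).

Backhoff-Veraguas J, Beiglböck M, Lin Y, Zalashko A (2017) Causal transport in discrete time and applications. *SIAM J. Optim.* 27(4).

Beiglböck M, Zona M (2025) Pinsker's inequality for adapted total variation. arXiv:2506.22106.

Ben Daniel S (2026) The complexity of causal distance between randomized computations. arXiv:2612.12708.

Boumal N, Criscitiello C, Rebjock Q (2026) Smooth, globally Polyak–Łojasiewicz functions are nonlinear least-squares. arXiv:2604.07972.

Calo S, Zhang A, Segovia-Aguas J, Jonsson A (2026) Differentiating bisimulation metrics: A framework for parametric Markov chain fitting via bicausal optimal transport. arXiv:2609.37239.

Cao H, Hoekstra J, Xu R, Xu Y, Zhang R (2026) Scalable bi-causal optimal transport via KL relaxation and policy gradients. arXiv:2605.17271.

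Eckstein S, Pammer G (2024) Computational methods for adapted optimal transport. *Ann. Appl. Probab.* 34(1A).

Feige U (1998) A threshold of ln n for approximating set cover. *J. ACM* 45(4).

Garey MR, Johnson DS (1979) *Computers and Intractability.* Freeman.

Kakade S, Langford J (2002) Approximately optimal approximate reinforcement learning. *ICML*.

Kiefer S, Tang Q (2021) Approximate bisimulation minimisation. *FSTTCS*. arXiv:2110.00326.

Kovačević M, Stanojević I, Šenk V (2015) On the entropy of couplings. *Inform. Comput.* 242.

Pichler A, Weinhardt M (2022) Nested Sinkhorn divergence to compute the nested distance. arXiv:2102.05413.

Raz R (1998) A parallel repetition theorem. *SIAM J. Comput.* 27(3).

Spork T, Baier C, Katoen JP, Piribauer J, Quatmann T (2024) A spectrum of approximate probabilistic bisimulations. arXiv:2407.07584.

Thoma V, Shen Z, He N (2026) On the connectedness of sublevel sets in invex optimization. arXiv:2604.12045.

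Tsitsiklis JN, Athans M (1985) On the complexity of decentralized decision making and detection problems. *IEEE Trans. Automat. Control* 30(5).

Zeng S, Doan TT, Romberg J (2023) Connected superlevel set in (deep) reinforcement learning and its application to minimax theorems. arXiv:2303.12981.

## Appendix A. Omitted proofs in Section 2

We use Pinsker's inequality $\mathrm{TV}(p,q)^2\le\frac12\mathrm{KL}(p,q)$ and the Hellinger bound $\sum(\sqrt p-\sqrt q)^2\le\mathrm{KL}(p,q)$ throughout the appendices.

### A.1 Proof of Theorem 1

Bi-causal policies are separable and have zero penalty, so $W_\beta\le W_{\rm bc}$. For the other inequality, fix $Q$ in the class with $F_\beta(Q)<\infty$.

*Step 1: Repairing the kernels.* Draw a pair from $Q_n(\cdot\,|\,z)$. Move each coordinate according to a maximal coupling of its law with its prescribed law. This defines a bi-causal policy $\widetilde Q$. By a union bound and Pinsker's inequality,
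$$\mathrm{TV}\big(Q_n(\cdot\,|\,z),\widetilde Q_n(\cdot\,|\,z)\big)\le\sqrt{k_n(z)}.\tag{A.1}$$

*Step 2: Comparing costs.* Let $\widetilde\pi_n$ be the law of $Z_n$ under $\widetilde Q$. Replace $Q_0,Q_1,\dots,Q_N$ by their repaired versions, one at a time and in this order. The cost from time $n$ onward lies in $[0,H_n]$, so
$$C(\widetilde Q)-C(Q)\le\sum_{n=0}^NH_n\,\widetilde\pi_{n-1}\big[\sqrt{k_n}\big].$$

*Step 3: Changing the measure.* We claim that $\widetilde\pi_{n-1}[\sqrt{k_n}]\le\sqrt{\kappa K_n}$. For separable $Q$, the function $k_n$ is a sum of a function of $y$ and a function of $y'$. Hence $\widetilde\pi_{n-1}[k_n]=K_n$, and Jensen's inequality applies. For the full class, use Cauchy–Schwarz and
$$\sum_z\frac{\widetilde\pi_{n-1}(z)^2}{\rho_{n-1}(z)}\le\sum_{y,y'}\frac{\widetilde\pi_{n-1}(y,y')}{\mu_{n-1}'(y')}\le m .$$
Consequently,
$$W_{\rm bc}-F_\beta(Q)\le\sum_{n=0}^N\big(H_n\sqrt{\kappa K_n}-\beta K_n\big)\le\sum_{n=0}^N\frac{\kappa H_n^2}{4\beta}=\frac{\kappa\sigma_{N+1}}{4\beta}.\qquad\square$$

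## Appendix B. Omitted proofs in Section 3

### B.1 Proof of Lemma 1: upper bounds

*Step 1: A bi-causal policy.* Fix any labeling $\ell$ of $\mathcal W$, and define a policy as follows.

* At time $0$, draw $(w,R)\sim\mu_0$. Set $w'=w$ and $R_u'=R_u+\psi_{wu}(\ell(w))$.
* At time $1$, from a good pair, pick a common uniform neighbor $u$. Draw uniform slots $s_j$ and set $s_j'=\tau_as_j$, where $a=R_u'-R_u$.
* At time $n\ge2$, from a good pair with label $a$, couple the new symbols $s,s'\sim P_n$ so that $s'\ne\tau_as$ has probability $\varepsilon_n$. A maximal coupling does this, by (3).

From bad pairs, move independently. This policy is bi-causal, and $Z_0,Z_1$ are good. A mismatch created in slot $n$ at time $n$ is never overwritten. Its cost is therefore $\varphi(\varepsilon)$, so $W_{\rm bc}\le\varphi(\varepsilon)$.

*Step 2: Tilted symbol laws.* For $\delta\in[0,\varepsilon]$, put $\delta_n=\delta H_n$ and
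$$p_n^a=P_n+\delta_n\chi_a\omega,\qquad p_n'^{\,a}=P_n-\delta_n\chi_a'\omega .$$
These are probability laws, because $\chi_a,\chi_a'$ have mean zero and $1+2\varepsilon_ng-\delta_n\ge1-\xi$. By (3),
$$p_n'^{\,a}(\tau_as)-p_n^a(s)=2(\varepsilon_n-\delta_n)\chi_a(s)\,\omega(s).$$
They can thus be coupled with mismatch probability $\varepsilon_n-\delta_n$.

Write $p_n^a=(1+t)P_n$, so that $P_n[t]=0$. Since $t-\log(1+t)\le t^2/(2(1-|t|))$ for $|t|<1$,
$$\mathrm{KL}(P_n,p_n^a)\le\frac12\,\omega\Big[\frac{\delta_n^2}{1+2\varepsilon_ng-\delta_n}\Big]\le\frac{\delta_n^2}{2(1-\xi)}.$$
The same bound holds for $p_n'^{\,a}$.

*Step 3: Proof of part 2.* Let $(\ell,a^*)$ satisfy every edge, and take $Q_0,Q_1$ from Step 1. Call a good pair at vertex $u$ *planted* if its label is $a^*(u)$. Then $Z_1$ is planted almost surely. At each step $n\ge2$, from a planted pair, use the coupling of Step 2 with $a=a^*(u)$. At the remaining pairs we distinguish the two classes.

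For $\Pi_{\rm sep}$, draw the new symbols independently from $p_n^{a^*(u)}$ and $p_n'^{\,a^*(u')}$. The policy is separable, and $K_n\le\delta_n^2/(1-\xi)$.

For $\Pi_{\rm rel}$, draw them independently from $P_n$. Each $y$ has exactly one planted partner, so by (4) the planted pairs have $\rho_{n-1}$-mass at most $1/((1-\xi)m)$. Hence $K_n\le\delta_n^2/((1-\xi)^2m)$.

In both cases $K_0=K_1=0$ and the cost is $\varphi(\varepsilon-\delta)$. Since $\sum_{n=2}^N\delta_n^2=\sigma\delta^2$, part 2 follows. $\square$

### B.2 Proof of Lemma 1: lower bounds

Fix a policy $Q$ in the class with finite penalty, and write $K=\sum_{n=0}^NK_n$. Steps 1–3 make no assumption on $\mathrm{val}$.

*Step 1: Marking excessive transitions.* Let $\lambda=1+1/N$. Consider step $n$ from $z=(y,y')$, and abbreviate
$$q=Q_n^{(1)}(\cdot\,|\,z),\quad q'=Q_n^{(2)}(\cdot\,|\,z),\quad T=T_n(\cdot\,|\,y),\quad T'=T_n(\cdot\,|\,y').$$
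If the pair lands at $(\hat y,\hat y')$, leave the step unmarked with probability
$$\min\Big\{1,\frac{\lambda T(\hat y)}{q(\hat y)}\Big\}\cdot\min\Big\{1,\frac{\lambda T'(\hat y')}{q'(\hat y')}\Big\},$$
and mark it otherwise. Marks do not affect the motion. The unmarked part of $Q_n(\cdot\,|\,z)$ has marginals at most $\lambda T$ and $\lambda T'$. In particular, an unmarked step is a possible transition of both prescribed chains.

The pointwise identity
$$(N+1)(\sqrt q-\sqrt T)^2-(q-\lambda T)=N(\sqrt q-\lambda\sqrt T)^2$$
and the Hellinger bound show that the probability of a mark from $z$ is at most
$$\sum(q-\lambda T)_++\sum(q'-\lambda T')_+\le(N+1)k_n(z).$$

Let $\bar\alpha_n(z)=\mathbb P(Z_n=z,\text{ no mark at steps }0,\dots,n)$, and let $\bar\alpha_{-1}$ be the unit mass at the dummy pair. By induction, for $n\le N-1$,
$$\text{both marginals of }\bar\alpha_n\text{ are at most }\lambda^{n+1}\mu_n\le3\mu_n.\tag{B.1}$$
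For separable $Q$ this gives $\bar\alpha_{n-1}[k_n]\le3K_n$. For the full class, (4) and (B.1) give $\bar\alpha_{n-1}\le6m\rho_{n-1}$. Summing over the time of the first mark yields, in both cases,
$$\mathbb P(\text{some step is marked})\le6\kappa(N+1)K.\tag{B.2}$$

*Step 2: A pathwise bound on the cost.* Let $\mathcal A_n$ be the event that steps $0,\dots,n$ are unmarked and $Z_0,\dots,Z_n$ are good. Put $\alpha_n(z)=\mathbb P(\mathcal A_n,\,Z_n=z)\le\bar\alpha_n(z)$. Define
$$v_N=0,\qquad v_{n-1}=v_n+\varepsilon_n(H_n-v_n)\quad(2\le n\le N).$$
Then $0\le v_n\le H_n$, and $v_1=\varphi(\varepsilon)\le\varepsilon\sigma\le1$. Consider
$$X=v_1+\sum_{n=2}^N(H_n-v_n)\,\mathbf 1_{\mathcal A_{n-1}}\big(c_n(Z_n)-\varepsilon_n\big).$$
On a path without marks there are three cases.

* If $Z_0$ or $Z_1$ is bad, then $X=v_1\le1$ and the total cost is at least $1$.
* If the first bad time is $t\ge2$, the sum telescopes to $X=H_t$. The mismatch is in slot $t$ and persists, so the total cost is $H_t$.
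* If no pair is bad, then $X=v_N=0$.

On every path, at most one summand is positive, so $X\le1+H_2=N$. The total cost is therefore at least $X-N\mathbf 1\{\text{some step is marked}\}$. Taking expectations and using (B.2),
$$C(Q)\ge\varphi(\varepsilon)-\sum_{n=2}^N(H_n-v_n)G_n-6\kappa N(N+1)K,\tag{B.3}$$
where
$$G_n=\sum_z\alpha_{n-1}(z)\big(\varepsilon_n-Q_n(\cdot\,|\,z)[c_n]\big).$$

*Step 3: Dual potentials.* Let $n\ge2$, and let $z=(y,y')$ be a good pair at time $n-1$ with label $a$. Write $y[s]$ for $y$ with slot $n$ replaced by $s$. Define functions on $S_n$ by
$$f_{y,a}(y[s])=\chi_a(s),\qquad f'_{y',a}(y'[s])=\chi_a'(s),$$
with $f_{y,a}=1$ and $f'_{y',a}=-1$ at all other states. Then
$$c_n(\hat y,\hat y')\ge\tfrac12\big(f'_{y',a}(\hat y')-f_{y,a}(\hat y)\big).$$
Indeed, if the right side is positive, then $\hat y=y[s]$ and $\hat y'=y'[s']$ with $\chi_a'(s')\ne\chi_a(s)$. This forces $s'\ne\tau_as$, so the pair is bad.

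By (3), $\frac12(T'[f'_{y',a}]-T[f_{y,a}])=\varepsilon_n$. Therefore
$$\varepsilon_n-Q_n(\cdot\,|\,z)[c_n]\le\tfrac12(q-T)[f_{y,a}]-\tfrac12(q'-T')[f'_{y',a}].\tag{B.4}$$
For a bi-causal policy, $K=0$ and (B.4) gives $G_n\le0$. Hence $C(Q)\ge\varphi(\varepsilon)$ by (B.3), which completes part 1.

*Step 4: Neither chain predicts the label.* From now on assume $\mathrm{val}\le\gamma$. At times $n\ge1$, a good pair is determined by its first state $y$ and its label $a$. Write $\alpha_n(y,a)$ for its mass and $\alpha_n(y)=\sum_a\alpha_n(y,a)$. We claim that
$$\sum_y\max_a\alpha_n(y,a)\le3\gamma\qquad(1\le n\le N-1).\tag{B.5}$$
Equivalently, $\mathbb P(\mathcal A_n,\ a(Z_n)=\vartheta(Y_n))\le3\gamma$ for every map $\vartheta:S_n\to\mathbb Z_L$.

On $\mathcal A_n$ we have $Z_0=((w,R),(w,R'))$, $Y_n=(u,R_u,\mathbf s)$ and $a(Z_n)=R_u'-R_u$. The label is thus a function of $(Z_0,Y_n)$. Summing out $y_n',y_{n-1}',\dots,y_1'$ in this order shows that the law of $(Z_0,Y_1,\dots,Y_n)$ restricted to $\mathcal A_n$ is at most
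$$\lambda^n\,\alpha_0(z_0)\prod_{j=1}^nT_j(y_j\,|\,y_{j-1}).$$
Under the kernels $T_j$, the vertex $u$ is uniform on $\mathcal N(w)$. The slot vector $\mathbf s$ is independent of $u$, and its law does not depend on $z_0$. Define
$$E(w,R,\mathbf s)=\max_{\ell\in[L']}\frac1D\,\#\{u\in\mathcal N(w):\psi_{wu}(\ell)=\vartheta(u,R_u,\mathbf s)\}.$$
The measure $\alpha_0$ is supported on good pairs, and its first marginal is at most $\lambda\mu_0$. Consequently,
$$\mathbb P\big(\mathcal A_n,\ a(Z_n)=\vartheta(Y_n)\big)\le\lambda^{n+1}\,\mathbb E\,E(w,R,\mathbf s),$$
where $(w,R)\sim\mu_0$ is independent of $\mathbf s$.

Realize $R$ as the restriction of a uniform element of $\mathbb Z_L^{\mathcal U}$, independent of $w$ and $\mathbf s$. Given this element and $\mathbf s$, the map $u\mapsto\vartheta(u,R_u,\mathbf s)$ is a fixed labeling of $\mathcal U$. The average of $E$ over $w$ is then at most $\mathrm{val}\le\gamma$. This proves (B.5). The same argument applies to the second chain, with $R'$ in place of $R$ in the definition of $E$.

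*Step 5: The gain in the full class.* By (B.4) and Pinsker's inequality, $G_n\le\alpha_{n-1}[\sqrt{k_n}]$. By (4), (B.1) and (B.5),
$$\sum_z\frac{\alpha_{n-1}(z)^2}{\rho_{n-1}(z)}\le2m\sum_y\frac{\alpha_{n-1}(y)}{\mu_{n-1}(y)}\max_a\alpha_{n-1}(y,a)\le18m\gamma .$$
Cauchy–Schwarz gives $G_n\le\sqrt{18m\gamma K_n}$.

*Step 6: The gain in the separable class.* Here $q=q_y$ depends only on $y$. Write $T_y=T_n(\cdot\,|\,y)$ and $\alpha=\alpha_{n-1}$, and split $K_n=K_n^{(1)}+K_n^{(2)}$ into its two marginal terms.

For $\alpha(y)>0$, put $\alpha(a\,|\,y)=\alpha(y,a)/\alpha(y)$ and $\bar f_y=\sum_a\alpha(a\,|\,y)f_{y,a}$. Since $P_n\le2\omega$ and $1/M\le\gamma$, (2) gives
$$T_y[\bar f_y^2]\le2\big(\max_a\alpha(a\,|\,y)+\gamma\big).$$
By (B.5), $\sum_y\alpha(y)T_y[\bar f_y^2]\le8\gamma$.

For $|f|\le1$, the identity $q-T=2\sqrt T(\sqrt q-\sqrt T)+(\sqrt q-\sqrt T)^2$ and the Hellinger bound give
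$$|(q-T)[f]|\le2\sqrt{T[f^2]\,\mathrm{KL}(T,q)}+\mathrm{KL}(T,q).$$
By (B.1), $\sum_y\alpha(y)\mathrm{KL}(T_y,q_y)\le3K_n^{(1)}$. Hence, by Cauchy–Schwarz,
$$\Big|\sum_y\alpha(y)(q_y-T_y)[\bar f_y]\Big|\le2\sqrt{24\gamma K_n^{(1)}}+3K_n^{(1)}.$$
The second chain satisfies the same estimate with $K_n^{(2)}$. Averaging (B.4) now gives $G_n\le\sqrt{48\gamma K_n}+\frac32K_n$.

*Step 7: Proof of part 3.* In both classes, $G_n\le7\sqrt{\gamma\kappa K_n}+2K_n$. For $N\ge2$,
$$2N+6\kappa N(N+1)\le10\kappa N^2\le\beta/2 .$$
Substituting into (B.3),
$$F_\beta(Q)\ge\varphi(\varepsilon)-\sum_{n=2}^N\Big(7H_n\sqrt{\gamma\kappa K_n}-\frac\beta2K_n\Big)\ge\varphi(\varepsilon)-\frac{49\gamma\kappa\sigma}{2\beta}.\qquad\square$$

### B.3 Proof of Theorem 2

By decreasing $\eta$, we may assume it is rational. Take $\gamma=\eta/100$, choose $M$ as in Section 3.2, and set
$$\varepsilon=\frac{\eta}{4(M+1)\sigma},\qquad b_\eta=\frac{2(M+1)}{\eta}.$$
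Then $\xi=\eta/4$, and $b_\eta\ge20$ depends only on $\eta$. Let $\beta\ge b_\eta\kappa N^3$.

Suppose the formula is satisfiable. Put $\delta=(1-\xi)^3\kappa/(2\beta)$, which is at most $\varepsilon$ because $\sigma\le N^3$. Lemma 1 and (5) give
$$W_{\rm bc}-W_\beta\ge(1-\xi)\sigma\delta-\frac{\beta\sigma\delta^2}{\kappa(1-\xi)^2}=(1-\xi)^4\Delta\ge(1-\eta)\Delta .$$
If the formula is unsatisfiable, Lemma 1 gives $W_{\rm bc}-W_\beta\le100\gamma\Delta=\eta\Delta$. $\square$

### B.4 Proof of Corollary 1

By Theorem 1, the number $W_{\rm bc}-\kappa\sigma_{N+1}/(8\beta)$ and an optimal bi-causal policy achieve the two upper bounds.

For the lower bounds, apply Theorem 2 with a rational $\eta\le(1-c)/4$. The two cases are separated by $(1-2\eta)\Delta>c\Delta$, and $W_{\rm bc}$ is computable in polynomial time. An estimate of $W_\beta$ within $c\Delta/2$ therefore decides satisfiability.

Now suppose an algorithm has expected suboptimality at most $c\Delta$. For a satisfiable formula, Markov's inequality shows that
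$$F_\beta(Q)<W_\beta+(1-3\eta)\Delta\le W_{\rm bc}-2\eta\Delta$$
with probability at least $1-c/(1-3\eta)>0$. For an unsatisfiable formula, every policy in the class has $F_\beta(Q)\ge W_{\rm bc}-\eta\Delta$. Evaluating $F_\beta(Q)$ within $\eta\Delta/3$ takes polynomial time and separates these outcomes. Repeating a constant number of times puts 3-SAT in RP. $\square$

### B.5 Proof of Theorem 3

Fix an integer $A\ge1$. Put $t=1/(32A)$ and $\gamma=t/100$. Choose $\varepsilon$ so small that $\xi\le\frac12$ and $t/\varepsilon\ge\max\{20N^2,\beta\}$, and let $\beta_*=\kappa t/\varepsilon$.

If $\mathrm{val}=1$, Lemma 1 with $\delta=\varepsilon$ gives $W_{\beta_*}\le4t\varepsilon\sigma=\varepsilon\sigma/(8A)$. If $\mathrm{val}\le\gamma$, Lemma 1 and (5) give
$$W_{\beta_*}\ge\frac{\varepsilon\sigma}2-\frac{25\gamma\varepsilon\sigma}{t}=\frac{\varepsilon\sigma}4 .$$
These bounds differ by the factor $2A$. Finally, multiply all costs by $\beta/\beta_*\le1$. The new objective at penalty $\beta$ equals $(\beta/\beta_*)F_{\beta_*}$, so the ratio is preserved. $\square$

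## Appendix C. Omitted proofs in Section 4

### C.1 A family of instances with horizon one

Let $p$ be a strictly positive law on $[I]$, let $J\ge2$, and let $\omega$ now denote the uniform law on $[J]$. Take $Y_0\sim p$ and, independently, $Y_1\sim\omega$. Take $Y_0'=Y_1'\sim\omega$. Set $c_0=0$ and $c_1=\mathbf 1\{y\ne y'\}$. For $f\in[0,1]^J$ and $b>0$, define
$$\Lambda_b(f)=\max_q\big\{(q-\omega)[f]-b\,\mathrm{KL}(\omega,q)\big\}.$$
Let $e_j$ be the indicator of $j$, and let $\Phi(\pi)$ be the minimum of $F_\beta$ over policies in the class with $Q_0=\pi$.

**Lemma C.1.** *If $\beta p_i\ge J$ for all $i$, then*
$$\Phi(\pi)=1-\frac1J+\beta K_0-\begin{cases}\sum_i\Lambda_{\beta p_i}(\pi_{i\cdot})&\text{for }\Pi_{\rm sep},\\[2pt] \sum_{i,j}\Lambda_{\beta p_i/J}(\pi_{ij}e_j)&\text{for }\Pi_{\rm rel}.\end{cases}$$
*Moreover, $|\Lambda_b(f)-\operatorname{Var}_\omega(f)/(2b)|\le b^{-2}$ for $b\ge2$.*

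*Proof.* Let $q,q'$ be the marginals of $Q_1(\cdot\,|\,i,j)$. The conditional cost is at least $1-q(j)-(1-q'(j))$, with equality if $q'(j)=1$. The penalty for $q'$ at this pair is
$$-\frac{\beta p_i}{J}\log q'(j)\ge\pi_{ij}\,(1-q'(j)).$$
It is therefore optimal to take $q'(j)=1$, which both classes allow. Optimizing $q$ separately for each $i$, or for each $(i,j)$, gives the formulas.

For the last claim, put $x=(f-\omega[f])/b$ and $q=(1+t)\omega$. The expression being maximized equals $b\,\omega[tx-t+\log(1+t)]$. Pointwise maximization in $t$ bounds it above by $b\,\omega[-x-\log(1-x)]$. The choice $t=x$ gives the value $b\,\omega[x^2-x+\log(1+x)]$. Since $|x|\le1/b\le\frac12$, both are within $b\,\omega[|x|^3]\le b^{-2}$ of $b\,\omega[x^2]/2$. $\square$

### C.2 Proof of Theorem 4

Let $a_1,\dots,a_I$ be positive integers, written in unary, with sum $A=JB$, where $J\ge2$ and $B$ are integers. Deciding whether they split into $J$ groups of sum $B$ is NP-hard, because this problem contains 3-Partition (Garey and Johnson 1979). Set $p_i=a_i/A$. We first work with a penalty $\beta\ge16A^8$.

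*Step 1: Quadratic approximation.* Let $\Gamma(\pi)=\sum_{i,j}\pi_{ij}^2/p_i$. Define $\mathcal D(\pi)=\sum_i\operatorname{Var}_\omega(\pi_{i\cdot})/p_i$ for $\Pi_{\rm sep}$, and $\mathcal D(\pi)=(1-1/J)\Gamma(\pi)$ for $\Pi_{\rm rel}$. The sums in Lemma C.1 have at most $A^2$ terms, each with $b\ge\beta/A^2$. Hence, whenever $K_0<\infty$,
$$\Big|\Phi(\pi)-\Big(1-\frac1J+\beta K_0-\frac{\mathcal D(\pi)}{2\beta}\Big)\Big|\le\frac{A^6}{\beta^2}.$$
Let $\mathcal D^*$ be the maximum of $\mathcal D$ over couplings of $p$ and $\omega$. The partial derivatives of $\mathcal D$ are bounded in absolute value by $2A$ on the simplex. By (A.1), $\mathcal D(\pi)\le\mathcal D^*+4A\sqrt{K_0}$. Since $2A\sqrt{K_0}/\beta-\beta K_0\le A^2/\beta^3$,
$$\Big|W_\beta-\Big(1-\frac1J-\frac{\mathcal D^*}{2\beta}\Big)\Big|\le\frac{2A^6}{\beta^2}.\tag{C.1}$$

*Step 2: The gap.* On couplings of $p$ and $\omega$, the function $\mathcal D$ equals $\Gamma/J-1/J^2$ or $(1-1/J)\Gamma$. On this set $\Gamma\le1$, with equality exactly when every row has a single nonzero entry. Such a coupling exists exactly when the partition exists.

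Suppose there is no partition. The convex function $\Gamma$ is maximized at a vertex of the transportation polytope, and the entries of a vertex are multiples of $1/A$. Some row $i$ is split, so $a_i\ge2$ and
$$1-\Gamma\ge\frac{2(a_i-1)}{a_iA}\ge\frac1A .$$
Thus $\mathcal D^*$ is at least $1/(JA)\ge A^{-2}$ below its known value for yes-instances. By (C.1), the values of $W_\beta$ in the two cases lie on opposite sides of a known interval of length
$$\frac1{2\beta A^2}-\frac{4A^6}{\beta^2}\ge\frac1{4\beta A^2}.$$

*Step 3: A fixed penalty.* For a prescribed penalty $\beta_0$, take $\beta=\max\{\beta_0,16A^8\}$ and multiply the costs by $\beta_0/\beta$, as in Appendix B.5. The gap remains inverse polynomial in $A$. $\square$

### C.3 Proof of Theorem 5

The example is the case $I=J=2$, $p=\omega$, so Lemma C.1 applies for $\beta\ge4$. With $x=|f(1)-f(2)|$,
$$\Lambda_b(f)=\max_{|t|<1/2}\Big\{tx+\frac b2\log(1-4t^2)\Big\}.$$
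Use $-r/(1-r)\le\log(1-r)\le-r$, and take $t=x/(4b)$ for the lower bound. For $b\ge1$ this gives
$$\frac{x^2}{8b}\Big(2-\frac1{1-x^2/(4b^2)}\Big)\le\Lambda_b(f)\le\frac{x^2}{8b}.\tag{C.2}$$
Here $b=\beta/2$ for $\Pi_{\rm sep}$ and $b=\beta/4$ for $\Pi_{\rm rel}$.

*Part 1.* If $\pi_{11}+\pi_{22}=\frac12$, write
$$\pi_{11}=\tfrac14+s,\quad\pi_{22}=\tfrac14-s,\quad\pi_{12}=\tfrac14+t,\quad\pi_{21}=\tfrac14-t .$$
Pinsker's inequality gives $K_0\ge4(s^2+t^2)$. By (C.2), the sum of the $\Lambda$-terms in Lemma C.1 is at most $(s^2+t^2)/\beta$ for $\Pi_{\rm sep}$, and at most $1/(8\beta)+(s^2+t^2)/\beta$ for $\Pi_{\rm rel}$. Hence $\Phi(\pi)\ge F^\circ$.

Now let $\pi$ be uniform on the diagonal or on the antidiagonal. Then $K_0=0$, and there are two nonzero $\Lambda$-terms, each with $x=\frac12$. By (C.2), their sum is positive for $\Pi_{\rm sep}$ and at least $7/(30\beta)>1/(8\beta)$ for $\Pi_{\rm rel}$. Hence $\Phi(\pi)<F^\circ$ for both couplings.

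*Part 2.* Mixing each kernel with a small multiple of the uniform kernel preserves the class and changes a finite objective arbitrarily little. Both parts therefore contain strictly positive policies.

Let $\theta_+$ and $\theta_-$ be mapped into the two parts. Suppose that the PL inequality holds and that $\nabla\mathcal J$ is $\ell_1$-Lipschitz, where we may take $\ell_1>\ell_0$. For $0\le t\le1/\ell_1$,
$$\mathcal J(\theta-t\nabla\mathcal J(\theta))\le\mathcal J(\theta)-\frac t2\|\nabla\mathcal J(\theta)\|^2.\tag{C.3}$$
The continuous map $\mathcal G(\theta)=\theta-\nabla\mathcal J(\theta)/\ell_1$ therefore multiplies $\mathcal J-\inf\mathcal J$ by at most $1-\ell_0/\ell_1$. For large $k$, the image under $\mathcal G^k$ of the segment from $\theta_-$ to $\theta_+$ lies in $\{\mathcal J<F^\circ\}$. By (C.3), so do the polygonal paths through $\theta_\pm,\mathcal G(\theta_\pm),\dots,\mathcal G^k(\theta_\pm)$.

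These three paths join $\theta_-$ to $\theta_+$. At some point along them, $Q_0^\theta(Y_0=Y_0')=\frac12$, contradicting part 1.

*Part 3.* Fix $z=(i,j)$ and deviate from the prescribed marginals only at $z$. By (C.2) with $x=1$,
$$\widetilde V_0(z)\le\frac12-\Lambda_{\beta/4}(e_j)\le\frac12-\frac1{3\beta}.$$
Any $Q_0$ with $K_0=0$ now gives the first inequality.

For the last inequality, let $\pi$ have row sums $\frac12\pm r$. Then $K_0\ge2r^2$ and $\sum_{i,j}\pi_{ij}^2\le\frac12+2r^2$. Lemma C.1 and (C.2) give
$$\Phi(\pi)\ge\frac12+2\beta r^2-\frac1{2\beta}\Big(\frac12+2r^2\Big)\ge\frac12-\frac1{4\beta}.\qquad\square$$
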